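# Relax-and-Round Unit Commitment Within One Generator of Optimal for Any Economic Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid operators must commit growing fleets of generators against many possible future loads, so unit commitment (**UC**) methods need guarantees that survive a detailed forecast. Regev et al. bound the error of relax-and-round UC by $(3+s)C_{\max}$, where $s$ is the number of future demand levels and $C_{\max}$ bounds the cost of one generator. Their bound gives zero weight to future costs and assumes that a feasible rounding exists. We reduce the factor $3+s$ to $1+\varepsilon$, for every $s$ and every weight, in polynomial time for each fixed $\varepsilon>0$. All demand, ramping and upward reserve constraints hold exactly. The downward reserve constraint needs a margin of $1+\varepsilon$ times the largest minimum output of a generator. Unless P = NP, neither factor can be brought below 1. A simpler algorithm that solves only linear programs achieves the factor 6 with a larger margin.

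## 1. Introduction

Volatile loads and large numbers of small generators are pushing UC toward bigger fleets and shorter market intervals. Regev et al. [1] address this with relax-and-round UC (**RRUC**). Their objective adds to the current cost the cost of serving $s$ future demand levels, with weight $\gamma$. They report substantial savings with $\gamma=1$. Their error bound $(3+s)C_{\max}$, however, is stated only for $\gamma=0$. A later extension to transmission networks leaves error bounds as future work [2].

The factor $3+s$ counts the constraints that couple the generators. Such counts are typical of estimates based on the Shapley–Folkman lemma [3], which have long been used for UC [4]. Later refinements [5, 6] still grow with the number of constraints in the worst case. Dey and Xu [7] obtain vanishing gaps under a local smoothness hypothesis that we do not assume. Vujanic et al. [8] secure feasibility by tightening constraints before solving, and we do the same for one constraint.

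The closest algorithmic work concerns additive approximation schemes. Buchem et al. [9] and Brinkop et al. [10] group similar items into classes and require only the class totals to be integral. We adopt this idea. In [10], the number of classes is exponential in the number of constraints, which here grows with $s$.

To remove the dependence on $s$, we use the fact that all future dispatch costs are determined by one convex function of price, the profit curve of the fleet. We show that a constant fraction of $k$ fractional commitments can be made integral while this curve, suitably normalized, moves by only $O(1/k)$. The errors from repeating this step form a geometric series. Rounding in phases is familiar from [11–13], and the quadratic accuracy of adaptive chords for convex functions is classical [14].

This paper contributes the following, for arbitrary $\gamma$ and $s$:

- An algorithm with error at most $(1+\varepsilon)C_{\max}$, whose runtime is polynomial for fixed $\varepsilon$ (Theorem 1).
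- An algorithm that solves $O(\log n)$ linear programs (**LP**s) for $n$ discretionary units and exceeds the relaxed optimum by at most $6C_{\max}$ (Theorem 2).
- A proof that the cost and the reserve margin in Theorem 1 are both optimal up to $\varepsilon$, unless P = NP (Theorem 3).

We also show that a new rounding rule is needed: for $\gamma=1$, RRUC can lose $\Omega(s)C_{\max}$ (Theorem 4). The scope is limited in these ways:

- As in [1], the bounds concern the problem solved in one market interval, without transmission constraints.
- Exact feasibility needs some slack in the downward reserve. Without it, finding any feasible solution is NP-hard.
- The first algorithm depends too steeply on $\varepsilon$ for operational use. We report no experiments.

Section 2 gives the model, algorithms and results, and Section 3 concludes. Appendices A–C contain the formal statements and proofs.

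## 2. Horizon-Independent Rounding for Unit Commitment

### 2.1. Mathematical Formulation

Let $\mathcal G=\mathcal G_m\cup\mathcal G_d$ consist of the must-run and discretionary units, and let $n=|\mathcal G_d|$. With $f_i(p)=a_ip^2+b_ip+c_i$, the problem of [1] is to minimize

$$\sum_{i\in\mathcal G}f_i(P_i)u_iu_{t-1,i}+\sum_{i\in\mathcal G_d}K_i\big(u_{t-1,i}(1-u_i)+(1-u_{t-1,i})u_i\big)+\gamma\sum_{\delta=1}^s\sum_{i\in\mathcal G}f_i(P_{\delta,i})u_i\tag{1a}$$

subject to

$$\max(P_{\min,i},P_{t-1,i}-r_{d,i})\le P_i\le\min(P_{\max,i},P_{t-1,i}+r_{u,i}),\qquad P_{\min,i}\le P_{\delta,i}\le P_{\max,i},\tag{1b}$$

$$u_i\in\{0,1\}\ \ (i\in\mathcal G_d),\qquad u_i=1\ \ (i\in\mathcal G_m),\tag{1c}$$

$$\sum_{i\in\mathcal G_m}P_i+\sum_{i\in\mathcal G_d}\big[u_iP_i+(1-u_i)P_{\min,i}\big]u_{t-1,i}\ge D-S_r,\tag{1d}$$

$$\sum_{i\in\mathcal G}u_iP_{\max,i}\ge R_\uparrow,\tag{1e}$$

$$\sum_{i\in\mathcal G}u_iP_{\min,i}\le R_\downarrow,\tag{1f}$$

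$$\sum_{i\in\mathcal G}u_iP_{\delta,i}\ge D_\delta\qquad(\delta=1,\dots,s).\tag{1g}$$

| Symbol | Description |
|---|---|
| $u_i,\ P_i,\ P_{\delta,i}$ | Variables: commitment, current output, output at future level $\delta$ |
| $u_{t-1,i},\ P_{t-1,i}$ | Previous status and output |
| $P_{\min,i},\ P_{\max,i},\ r_{u,i},\ r_{d,i}$ | Output limits and ramp limits |
| $K_i,\ \gamma$ | Switching penalty and weight of future costs |
| $D-S_r,\ D_\delta$ | Current net demand and future demand levels |
| $R_\uparrow,\ R_\downarrow$ | Upward and downward reserve thresholds |

*Table 1: Notation, following [1].*

All data are rational, and $s\ge1$. The numbers $\gamma,K_i,a_i,P_{\min,i},r_{u,i},r_{d,i}$ are nonnegative, and $P_{\max,i}>0$. Each $f_i$ is nonnegative and nondecreasing on $[P_{\min,i},P_{\max,i}]$. The bounds on $P_{\delta,i}$ are implicit in [1] and explicit in [2].

We keep two conventions of [1]. If a discretionary unit was off, its $P_i$ and the bounds on $P_i$ are ignored. If it was on, then $P_{t-1,i}-r_{d,i}\le P_{\min,i}$, since otherwise it would be must-run. All remaining intervals in (1b) are taken to be nonempty.

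A *relaxed solution* satisfies Eq. (1) with $u_i\in\{0,1\}$ replaced by $y_i\in[0,1]$ for $i\in\mathcal G_d$. We write $\mathrm{OPT}$ and $\mathrm{OPT}_C$ for the integral and relaxed optima, and $\mathrm{ALG}$ for the cost of an algorithm's output. An integral solution is *$\Delta$-feasible* if it satisfies every constraint once $R_\downarrow$ is replaced by $R_\downarrow+\Delta$.

With $P_{\star,i}=\min(P_{\max,i},P_{\min,i}+r_{u,i}+r_{d,i})$, define

$$\begin{aligned}C_{\max}&=\max_{i\in\mathcal G_d}\big\{\max(f_i(P_{\star,i}),K_i)+\gamma s f_i(P_{\max,i})\big\},\\ C_0&=\max_{i\in\mathcal G_d}\big\{\max(f_i(P_{\min,i}),K_i)+\gamma s f_i(P_{\min,i})\big\},\qquad M=\max_{i\in\mathcal G_d}P_{\min,i}.\end{aligned}$$

As in [1], $C_{\max}$ bounds the coefficient of a single discretionary $u_i$ in (1a). For $\gamma=0$ it is at most the constant used there. The constant $C_0\le C_{\max}$ is the same bound at minimum output. We assume $C_{\max}>0$.

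For a discretionary unit that was on, the current output is $P_i=P_{\min,i}+Q_ix_i$, where $Q_i$ is the length of its interval in (1b) and $x_i\in[0,1]$ is its *loading*. For a unit that was off, put $Q_i=0$, so that its loading is immaterial. Define

$$g_i(x)=\gamma sf_i(P_{\min,i})+\begin{cases}f_i(P_{\min,i}+Q_ix)-K_i,&u_{t-1,i}=1,\\K_i,&u_{t-1,i}=0,\end{cases}$$

and, for all $i\in\mathcal G$, let $v_i(p)=\gamma s\big(f_i(p)-f_i(P_{\min,i})\big)$. These functions are convex. The objective becomes

$$\Phi=A+\sum_{i\in\mathcal G_d}y_ig_i(x_i)+\frac1s\sum_{\delta=1}^s\sum_{i\in\mathcal G}y_iv_i(P_{\delta,i}),\tag{2}$$

where $A$ depends only on the data and the current must-run outputs. Discretionary decisions enter (1d) only through $\sum_i y_iQ_ix_i$. Here and below, $\sum_i$ runs over $\mathcal G_d$ unless stated otherwise. Since $P_{\min,i}+Q_i\le P_{\star,i}$,

$$|g_i(x)|+v_i(P_{\max,i})\le C_{\max},\qquad g_i(0)\le C_0\qquad(i\in\mathcal G_d,\ 0\le x\le1).\tag{3}$$

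### 2.2. Algorithm Details

Both algorithms start from an LP, denoted $\mathrm{LP}_\tau$, that represents the relaxation to within an objective error $\tau$ (Lemma 1). Both end with *economic dispatch*, which minimizes (1a) over all outputs for the chosen commitment, ignoring (1f).

**Profit curves.** Given a reference capacity $\bar P>0$, define

$$h_i(\theta)=\max_{P_{\min,i}\le p\le P_{\max,i}}\Big\{\theta\,\frac p{\bar P}-(1-\theta)\frac{v_i(p)}{C_{\max}}\Big\},\qquad0\le\theta\le1.$$

Up to normalization, this is the unit's operating profit, with all prices from $0$ to $\infty$ mapped to $[0,1]$. Let $\hat h_i$ be the piecewise linear interpolant of $h_i$ on the grid $\{0,1/N,\dots,1\}$.

**Phases.** Let $\mathcal F=\{i:0<y_i<1\}$. A *phase with $m$ knots* computes the points $\theta_1,\dots,\theta_m$ of Lemma 3. It then replaces $y$ by a vertex $y'$ of the polytope given by

$$y'_i\in[0,1]\ \ (i\in\mathcal F),\qquad y_i'=y_i\ \ (i\notin\mathcal F),\qquad\sum_i(y_i'-y_i)\hat h_i(\theta_l)=0\ \ (1\le l\le m),\tag{4}$$

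together with one equation for each sum that the phase is told to *preserve*. The loadings stay fixed. The polytope contains $y$, and a vertex has at most as many fractional coordinates as there are knots and preserved sums. A phase does nothing if $\mathcal F$ is empty.

**Classes.** Let $p_i(x)=P_{\min,i}+x(P_{\max,i}-P_{\min,i})$. Describe a discretionary unit with $P_{\max,i}\le\bar P$ by eight numbers:

- the three coefficients of the polynomial $g_i(x)/C_{\max}$;
- the two coefficients of $p_i(x)/\bar P$;
- the two nonconstant coefficients of $v_i(p_i(x))/C_{\max}$;
- the ratio $P_{\min,i}/M$, taken as $0$ if $M=0$.

All eight lie in $[-1,1]$. For the nonconstant coefficients of each polynomial, this holds because they are nonnegative and sum to at most 1. Two units belong to the same *class* if their descriptions lie in the same cell of a grid of side $\eta/3$. There are $O(\eta^{-8})$ classes. Units $i,l$ in one class satisfy, on all of $[0,1]$,

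$$|g_i-g_l|\le\eta C_{\max},\qquad|h_i-h_l|\le\eta,\qquad|P_{\min,i}-P_{\min,l}|\le\eta M.\tag{5}$$

The middle inequality follows by substituting $p=p_i(x)$ and writing $h_i$ as a maximum over $x\in[0,1]$.

**Algorithm 1: Rounding with one spare unit.** Let $1/\varepsilon$ be a positive integer. Set $k_0=400/\varepsilon$, $\eta=\varepsilon/(8k_0)$, $N=4n/\varepsilon$ and $\tau=\varepsilon C_{\max}/8$. If committing all units is feasible, dispatch and record that solution. Then, for each $j\in\mathcal G_d$:

1. Put $\bar P=P_{\max,j}$. Divide $\mathcal S=\{i\in\mathcal G_d\setminus\{j\}:P_{\max,i}\le\bar P\}$ into classes.
2. Solve $\mathrm{LP}_\tau$ with three extra requirements: $y_j=0$, $y_i=1$ for $i\notin\mathcal S\cup\{j\}$, and the sum of $y_i$ over each class is an integer. If this is infeasible, go to the next $j$.
3. While $k=|\mathcal F|>k_0$, run a phase with $\lceil k/5\rceil$ knots. Preserve $\sum_iy_iQ_ix_i$, $\sum_iy_ig_i(x_i)$, $\sum_iy_iP_{\min,i}$, and the total of each class that meets $\mathcal F$.
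4. In each class, let $r$ be the sum of the fractional $y_i$. Among its fractional units, set $u_i=1$ for the $r$ with largest $Q_i$ and $u_i=0$ for the rest. Keep all integral coordinates.
5. Change $u_j$ to 1, run economic dispatch, and record the solution.

Return the cheapest recorded solution.

**Algorithm 2: Rounding by linear programs.** Set $N=6n$ and $\tau=C_{\max}/6$.

1. Solve $\mathrm{LP}_\tau$.
2. Raise the fractional $y_i$ to 1 in order of nonincreasing $P_{\max,i}$. Stop when the total increase reaches $17/12$, possibly partway through a unit. If no fractional coordinate remains, go to step 4. Otherwise let $\bar P$ be the capacity of the last unit raised.
3. For $m=2^J,2^{J-1},\dots,2$, where $J=\lceil\log_2(n+1)\rceil$, run a phase with $m$ knots. Preserve $\sum_iy_iQ_ix_i$ and, if $m>2$, also $\sum_iy_iP_{\min,i}$. Choose a vertex minimizing $\sum_iy'_ig_i(x_i)$.
4. Round every fractional coordinate up and run economic dispatch.

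### 2.3. Results

Table 2 compares the guarantees. A 48-hour forecast at 5-minute resolution has $s=576$, so the earlier factor is 579. The new factors are the same for every forecast length.

| Result | $\gamma$ | Error bound | Treatment of (1f) |
|---|---|---|---|
| [1, Theorem 1] | $0$ | $(3+s)C_{\max}$ | Feasible rounding assumed |
| Theorem 1 | any | $C_0+\varepsilon C_{\max}\le(1+\varepsilon)C_{\max}$ | Margin $(1+\varepsilon)M$ |
| Theorem 2 | any | $6C_{\max}$, measured from $\mathrm{OPT}_C$ | Margin $8M$ |
| Theorem 3 | any | Less than $C_{\max}$ is NP-hard | Margin less than $M$ is NP-hard |

*Table 2: Additive guarantees for Eq. (1).*

A margin can be used in two ways. On the original instance, the algorithm exceeds (1f) by at most the margin and satisfies everything else. If $R_\downarrow$ is first lowered by the margin, the output satisfies every original constraint, and the error is measured from the best solution that leaves this much slack. Corollary 1 bounds the cost of this tightening for Algorithm 2.

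The slack condition differs from the rounding hypothesis of [1]. The dependence on $s$ can also be removed under that hypothesis. When $\gamma=0$, a relaxed optimum may take $P_{\delta,i}=P_{\max,i}$ throughout, which merges (1e) and (1g) into one inequality. With the outputs fixed, the LP in $y$ has three rows, so an optimal vertex has at most three fractional coordinates. By (3), any feasible rounding of this vertex costs at most $\mathrm{OPT}_C+3C_{\max}$, and there are at most eight roundings to try. For $\gamma>0$ this shortcut fails: the instances of Theorem 4 have a unique relaxed commitment, with $s$ fractional coordinates.

## 3. Conclusions and Further Work

For horizon-aware UC with a downward reserve margin, the best additive error achievable in polynomial time is the cost of one generator, up to $\varepsilon$ and unless P = NP. This holds for any number of demand levels and any weight on future costs. The rounding phases never use the values $D_\delta$, because they control the cost of serving every demand at once.

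The best constant for rounding the continuous relaxation remains open, as does a practical version of Algorithm 1. Transmission constraints introduce several prices, so the one-dimensional chord estimate used here would need a replacement.

## Appendix A. Optimality within one generator

**Theorem 1.** *Let $1/\varepsilon$ be a positive integer. On every feasible instance of Eq. (1), Algorithm 1 returns a $(1+\varepsilon)M$-feasible solution with*

$$\mathrm{ALG}\le\mathrm{OPT}+C_0+\varepsilon C_{\max}\le\mathrm{OPT}+(1+\varepsilon)C_{\max}.$$

*Its runtime is $2^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$, where $L$ is the input length. If some optimal solution has slack at least $(1+\varepsilon)M$ in (1f), then running the algorithm with $R_\downarrow$ lowered by that amount gives a fully feasible solution with the same bound.*

The runtime analysis uses two published results. Rational linear and convex quadratic programs can be solved exactly in polynomial time, with an optimal vertex in the case of a bounded LP [15, 16]. A rational mixed-integer LP with $T$ integer variables can be solved in time $2^{\mathrm{poly}(T)}$ times a polynomial in its length [17, 18].

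We need three lemmas. The first combines the perspective substitution [19] with the sawtooth expansion of a parabola [20, 21]. It removes the need to assume that the bilinear relaxation is solved globally.

**Lemma 1.** *For rational $\tau>0$, one can construct in polynomial time a linear program $\mathrm{LP}_\tau$, whose variables include $y$, with two properties. Every relaxed solution of cost $\Phi$ gives an LP point with the same $y$ and value at most $\Phi+\tau$. Every LP point gives a relaxed solution with the same $y$ and cost at most its LP value.*

*Proof.* Write each output variable of unit $i$ as an affine function of some $x\in[0,1]$, and put $z=y_ix$. The constraints become linear in $(y,z)$, with $0\le z\le y_i$. The objective is an affine function plus nonnegative multiples of the terms $y_ix^2$.

For each such term, set $z_0=z$ and add variables $z_1,\dots,z_q$ with

$$0\le z_l\le2\min(z_{l-1},\,y_i-z_{l-1}).$$

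Replace $y_ix^2$ by $z-\sum_{l=1}^q4^{-l}z_l$.

If $y_i=0$, both expressions vanish and $x$ is arbitrary. Otherwise let $\xi_l=z_l/y_i\in[0,1]$ and $\zeta=2\min(\xi_{l-1},1-\xi_{l-1})$. Since $\xi_l\le\zeta\le1$,

$$4\xi_{l-1}(1-\xi_{l-1})=\zeta(2-\zeta)\ge\xi_l+\xi_l(1-\xi_l).$$

Iterating gives

$$x-x^2\ge\sum_{l=1}^q4^{-l}\xi_l+4^{-q}\xi_q(1-\xi_q),$$

with equality when every $z_l$ is at its upper bound. Thus the replacement is always at least $y_ix^2$, and can be made at most $y_ix^2+4^{-q}$. Choose $q$ so that $4^{-q}$ times the sum of the nonnegative multiples is at most $\tau$. ∎

**Lemma 2.** *Consider a relaxed solution of cost $\Phi$, with commitments $y$ and loadings $x$. Suppose that $u$ satisfies (1c), and that loadings $x'$ and a number $\alpha$ satisfy*

$$\sum_iu_iQ_ix_i'\ge\sum_iy_iQ_ix_i,\qquad\sum_i(u_i-y_i)h_i(\theta)\ge-\alpha(1-\theta)\quad(0\le\theta\le1).$$

*Then $u$ has a dispatch that meets every constraint except possibly (1f) and costs at most*

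$$\Phi+\sum_i\big(u_ig_i(x_i')-y_ig_i(x_i)\big)+\alpha C_{\max}.$$

*Proof.* Keep the current must-run outputs and use the loadings $x'$. This satisfies (1d). In the rest of the proof, sums run over $\mathcal G$. The hypothesis on $h_i$ is unaffected, because $u_i=y_i=1$ on $\mathcal G_m$.

We claim that for any outputs $p_i\in[P_{\min,i},P_{\max,i}]$ there are outputs $p'_i$ in the same intervals with

$$\sum u_ip_i'\ge\sum y_ip_i,\qquad\sum u_iv_i(p_i')\le\sum y_iv_i(p_i)+\alpha C_{\max}.\tag{6}$$

Let $\mathcal K$ be the set of pairs $(X,Y)$ such that $X\le\sum u_ip_i'/\bar P$ and $Y\ge\sum u_iv_i(p_i')/C_{\max}$ for some such $p'$. It is closed and convex. If the claim fails, the point

$$(X_0,Y_0)=\Big(\sum y_ip_i/\bar P,\ \ \sum y_iv_i(p_i)/C_{\max}+\alpha\Big)$$

is strictly separated from $\mathcal K$. Since $\mathcal K$ is closed under decreasing $X$ and increasing $Y$, the separating functional can be written as $\theta X-(1-\theta)Y$ with $\theta\in[0,1]$. Its maximum on $\mathcal K$ is $\sum u_ih_i(\theta)$. Hence

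$$\sum u_ih_i(\theta)<\theta X_0-(1-\theta)Y_0\le\sum y_ih_i(\theta)-\alpha(1-\theta),$$

a contradiction.

Taking $p_i=P_{\max,i}$ in (6) proves (1e). Taking $p_i=P_{\delta,i}$ for each $\delta$ gives outputs satisfying (1g). The cost bound follows from (2), which averages the $s$ errors. ∎

We next record properties of the profit curves. Each $h_i$ is convex and nonnegative, and $h_i(0)=0$. Choosing $p=P_{\max,i}$ shows that

$$h_i(\theta)\ge\theta-(1-\theta)\frac{v_i(P_{\max,i})}{C_{\max}}\qquad\text{if }P_{\max,i}\ge\bar P.\tag{7}$$

If $i\in\mathcal G_d$ and $P_{\max,i}\le\bar P$, then $h_i$ is a maximum of affine functions with slopes $p/\bar P+v_i(p)/C_{\max}\in[0,2]$. In that case both $h_i$ and $\hat h_i$ are convex with slopes in $[0,2]$.

We also use the following *chord estimate*. A convex function on an interval of length $\ell$, whose slopes vary by at most $d$, lies at most $\ell d/4$ below its chord. Indeed, at a point that splits the interval into lengths $\ell_1$ and $\ell_2$, the gap is $\ell_1\ell_2/\ell$ times the difference of the two mean slopes. In particular,

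$$0\le\hat h_i-h_i\le\frac1{2N}\qquad\text{if }i\in\mathcal G_d\text{ and }P_{\max,i}\le\bar P.\tag{8}$$

**Lemma 3.** *Suppose $|\mathcal F|=k\ge1$ and $P_{\max,i}\le\bar P$ for all $i\in\mathcal F$. For every $m\ge1$ there are knots $\theta_1,\dots,\theta_m$ such that every $y'$ satisfying (4) obeys*

$$\Big|\sum_i(y_i'-y_i)\hat h_i(\theta)\Big|\le\frac k{2m^2}\qquad(0\le\theta\le1).$$

*The knots are rational, depend on $y$ only through $\mathcal F$, and are computable in time polynomial in $L$, $N$ and $m$.*

*Proof.* The function $H=\sum_{i\in\mathcal F}\hat h_i$ is convex and piecewise linear, with slopes in $[0,2k]$. Add vertical segments to the graph of $H'$ to obtain a monotone staircase from $(0,0)$ to $(1,2k)$. As $(\theta,\sigma)$ moves along it, $\theta+\sigma/(2k)$ increases continuously from 0 to 2.

For $0\le l\le m$, let $(\theta_l,\sigma_l)$ be the point at which this quantity equals $2l/m$. Then $\theta_0=0$ and $\theta_m=1$. The grid values of $h_i$ are rational, being maxima of rational concave quadratics on rational intervals. The knots can therefore be read off the staircase exactly.

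Put $\ell=\theta_l-\theta_{l-1}$ and $d=\sigma_l-\sigma_{l-1}$. Since $\ell+d/(2k)=2/m$, the arithmetic–geometric mean inequality gives $\ell d\le2k/m^2$.

Suppose $\ell>0$. On $[\theta_{l-1},\theta_l]$, let $e_i\ge0$ be the chord of $\hat h_i$ minus $\hat h_i$. Then $\sum_{i\in\mathcal F}e_i$ is the corresponding gap for $H$, so it is at most $\ell d/4\le k/(2m^2)$.

The function $Z=\sum_i(y_i'-y_i)\hat h_i$ vanishes at both endpoints, by (4) and $\hat h_i(0)=0$. Its chord is zero, so $Z=-\sum_{i\in\mathcal F}(y_i'-y_i)e_i$. Since $|y_i'-y_i|\le1$, the bound follows. ∎

*Proof of Theorem 1.* Fix any $j$ for which step 2 is feasible. Let $y$, $x$ and $\Phi$ describe the relaxed solution obtained from it by Lemma 1. Let $y'$ be the vector after step 3.

**Error of the phases.** Class totals are integers, so a class that meets $\mathcal F$ contains at least two fractional units. At most $k/2$ classes therefore meet $\mathcal F$. Since $k>k_0\ge400$, a phase leaves at most

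$$\frac k2+\Big\lceil\frac k5\Big\rceil+3\le\frac{7k}{10}+4\le\frac{3k}4$$

fractional units. By Lemma 3, it changes $\sum_iy_i\hat h_i$ by at most $25/(2k)$ at every $\theta$. Read backward, the values of $k$ start above $k_0$ and grow by a factor of at least $4/3$. The total change is thus at most

$$\frac{25}{2k_0}\sum_{l\ge0}\Big(\frac34\Big)^l=\frac{50}{k_0}=\frac\varepsilon8.$$

By (8), passing from $\hat h_i$ to $h_i$ adds at most $n/(2N)=\varepsilon/8$. Hence

$$\sum_i(y_i'-y_i)h_i(\theta)\ge-\frac\varepsilon4\qquad(0\le\theta\le1).\tag{9}$$

**Rounding within a class.** We use the slot construction of Shmoys and Tardos [22]. Number the fractional units of one class $1,\dots,q$ so that $Q_1\ge\dots\ge Q_q$ and step 4 commits units $1,\dots,r$. Lay intervals of lengths $y_1',\dots,y_q'$ consecutively along $[0,r]$. Let $w_{il}$ be the length of the overlap of interval $i$ with $[l-1,l]$. Then

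$$\sum_{i=1}^qw_{il}=1,\qquad\sum_{l=1}^rw_{il}=y_i'.$$

Interval $i$ lies in $[0,i]$. Thus $w_{il}>0$ implies $l\le i$, and so $Q_l\ge Q_i$.

Give unit $l\le r$ the loading $x_l'=\sum_{i=1}^qw_{il}x_i$. By the preceding observation, convexity of $g_l$, and (5),

$$\begin{aligned}Q_lx_l'&\ge\sum_{i=1}^qw_{il}Q_ix_i,&\qquad g_l(x_l')&\le\sum_{i=1}^qw_{il}g_i(x_i)+\eta C_{\max},\\ h_l&\ge\sum_{i=1}^qw_{il}h_i-\eta,&P_{\min,l}&\le\sum_{i=1}^qw_{il}P_{\min,i}+\eta M.\end{aligned}$$

Other units keep their loadings. Sum these inequalities over $l$ and over all classes. There are at most $k_0$ slots, and $k_0\eta=\varepsilon/8$.

Let $\tilde u$ be the commitment after step 4, and put $\rho=3\varepsilon/8$. Using (9) and the sums preserved in step 3, we obtain

$$\begin{aligned}\sum_i\tilde u_iQ_ix_i'&\ge\sum_iy_iQ_ix_i,&\qquad\sum_i\tilde u_ig_i(x_i')&\le\sum_iy_ig_i(x_i)+\frac\varepsilon8C_{\max},\\ \sum_i(\tilde u_i-y_i)h_i&\ge-\rho,&\sum_i(\tilde u_i-y_i)P_{\min,i}&\le\frac\varepsilon8M.\end{aligned}\tag{10}$$

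**The spare unit.** Step 5 adds unit $j$, to which we give loading $x_j'=0$. Since $h_j\ge0$ and $\rho\le1$, Eqs. (7) and (3) give

$$h_j(\theta)\ge\rho h_j(\theta)\ge\rho(2\theta-1).$$

The final commitment $u$ therefore satisfies

$$\sum_i(u_i-y_i)h_i(\theta)\ge-\rho+\rho(2\theta-1)=-2\rho(1-\theta).$$

Lemma 2 applies with $\alpha=2\rho=3\varepsilon/4$. By (10), $P_{\min,j}\le M$ and $g_j(0)\le C_0$, the recorded solution is $(1+\varepsilon)M$-feasible and costs at most

$$\Phi+C_0+\frac{7\varepsilon}8C_{\max}.\tag{11}$$

**Comparison with the optimum.** If an optimal solution commits every unit, the algorithm records a solution of cost $\mathrm{OPT}$. Otherwise fix an optimal solution, and let $j$ have the largest capacity among its uncommitted units. This solution meets all three requirements of step 2 for $j$. Lemma 1 then gives $\Phi\le\mathrm{OPT}+\varepsilon C_{\max}/8$, and (11) proves the cost bound.

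For the last assertion of the theorem, note that lowering $R_\downarrow$ by $(1+\varepsilon)M$ leaves $\mathrm{OPT}$ unchanged when an optimal solution has that much slack.

**Runtime.** There are $n$ choices of $j$. Each needs one mixed-integer LP with $O(\eta^{-8})=O(\varepsilon^{-16})$ integer variables, $O(\log n)$ phases, and one convex quadratic program.

The coefficient matrix of a phase has polynomial length, and it depends on the current $y$ only through $\mathcal F$. By Cramer's rule, a phase multiplies the common denominator of $y$ by an integer of polynomial length. All numbers therefore keep polynomial length, and the stated runtime follows. ∎

## Appendix B. Asymptotic optimality with linear programs

**Theorem 2.** *On every instance whose relaxation is feasible, Algorithm 2 runs in polynomial time and returns an $8M$-feasible solution with*

$$\mathrm{ALG}\le\mathrm{OPT}_C+6C_{\max}.$$

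*Proof.* Let $y$, $x$ and $\Phi\le\mathrm{OPT}_C+C_{\max}/6$ describe the relaxed solution from step 1. Put $\rho=17/12$, and let $w_i\ge0$ be the increase in coordinate $i$ during step 2. We keep the loadings $x$ throughout. No step decreases $\sum_iy_iQ_ix_i$.

If step 2 leaves no fractional coordinate, then $u\ge y$. Since $h_i\ge0$, Lemma 2 applies with $\alpha=0$ and any $\bar P$. The cost rises by at most $\rho C_{\max}$, and the left side of (1f) by at most $\rho M$. This proves the claim in that case.

Otherwise $\sum_iw_i=\rho$. Every raised unit has capacity at least $\bar P$, and every remaining fractional unit has capacity at most $\bar P$. Put $W=\sum_iw_iv_i(P_{\max,i})$. By (7),

$$\sum_iw_ih_i(\theta)\ge\rho\theta-(1-\theta)\frac W{C_{\max}}.\tag{12}$$

A phase with $m>2$ leaves at most $m+2$ fractional units, and the phase with $m=2$ leaves at most three. The first phase has $m\ge n$. Hence every phase starts with $k\le2m+2$. By Lemma 3 and (8), all phases together change $\sum_iy_ih_i(\theta)$ by at most

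$$\sum_{m=2,4,8,\dots}\Big(\frac1m+\frac1{m^2}\Big)+\frac n{2N}=1+\frac13+\frac1{12}=\rho.$$

Step 4 does not decrease this sum. Combining with (12),

$$\sum_i(u_i-y_i)h_i(\theta)\ge-(1-\theta)\Big(\rho+\frac W{C_{\max}}\Big).$$

The phases do not increase $\sum_iy_ig_i(x_i)$, and step 4 increases it by at most $3C_{\max}$. Lemma 2 and (3) give

$$\mathrm{ALG}-\Phi\le\sum_iw_i\big(g_i(x_i)+v_i(P_{\max,i})\big)+(3+\rho)C_{\max}\le(3+2\rho)C_{\max}=\frac{35}6C_{\max}.$$

This proves the cost bound.

The left side of (1f) rises by at most $\rho M$ in step 2 and is then constant until the last phase. From that point at most six coordinates change. Its total increase is at most $(\rho+6)M\le8M$. The runtime argument is the same as for Theorem 1, without integer variables. ∎

**Corollary 1.** *Suppose some relaxed solution of cost $U$ has slack at least $\mu M$ in (1f), where $\mu\ge8$. Algorithm 2, run with $R_\downarrow$ lowered by $8M$, returns a fully feasible solution with*

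$$\mathrm{ALG}\le\mathrm{OPT}+6C_{\max}+\frac{8U}\mu.$$

*In particular, if $\mu=\Omega(n)$, $U=O(\mathrm{OPT})$ and $\mathrm{OPT}=\Omega(nC_{\max})$, then $(\mathrm{ALG}-\mathrm{OPT})/\mathrm{OPT}=O(1/n)$, however $\gamma$ and $s$ vary with $n$.*

*Proof.* In the variables $(y,z)$ of Lemma 1, the relaxation has linear constraints. Its objective is convex, because $y_ix^2=z^2/y_i$, with $0/0=0$, is convex on $0\le z\le y_i$.

Take the convex combination of the given solution, with weight $8/\mu$, and a relaxed optimum. It has slack at least $8M$. Since costs are nonnegative, it costs at most $\mathrm{OPT}_C+8U/\mu$. Apply Theorem 2 to the tightened instance, and use $\mathrm{OPT}_C\le\mathrm{OPT}$. ∎

## Appendix C. Lower bounds

**Theorem 3.** *Fix any rational $\gamma\ge0$ and any $s\ge1$. Unless P = NP, no polynomial-time algorithm does either of the following on all feasible instances:*

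*(a) return a solution that meets every constraint except possibly (1f) and costs less than $\mathrm{OPT}+C_{\max}$;*

*(b) return a solution, of any cost, that is $\Delta$-feasible for some $\Delta<M$.*

*Both statements hold already for instances with $M=1$ and $C_0=C_{\max}$. Part (a) holds even if every commitment has slack at least $2M$ in (1f).*

*Proof.* We adapt the standard reduction for two-dimensional knapsack [23, Chapter 9]. Let $w_1,\dots,w_{2k}$ be positive integers with sum $2B$. Deciding whether some $k$ of them sum to $B$ is NP-complete [24, problem SP12].

Create $2k$ discretionary units, all previously on, with

$$P_{t-1,i}=P_{\min,i}=r_{d,i}=1,\quad r_{u,i}=w_i,\quad P_{\max,i}=5B-w_i,\quad f_i\equiv1,\quad K_i=0.$$

Then $Q_i=w_i$, $M=1$ and $C_0=C_{\max}=1+\gamma s$. Committing a set $I$ costs $|I|C_{\max}$.

Set $D-S_r=D_\delta=2k+B$ for all $\delta$, and $R_\uparrow=5Bk-B$. Since $B\ge k$, we have $D_\delta\le R_\uparrow$. Write $w(I)=\sum_{i\in I}w_i$. The set $I$ can meet all constraints other than (1f) exactly when

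$$w(I)\ge B\qquad\text{and}\qquad5B|I|-w(I)\ge5Bk-B.$$

These inequalities force $|I|\ge k$. For $|I|=k$, they hold exactly when $w(I)=B$. They also hold for the set of all units.

For (a), take $R_\downarrow=2k+2$. If a partition exists, then $\mathrm{OPT}=kC_{\max}$, and any output as in (a) commits exactly $k$ units. For (b), take $R_\downarrow=k$. If a partition exists, the instance is feasible, and any output as in (b) again commits exactly $k$ units.

In either case, run the algorithm for its polynomial time bound and check whether its output is a partition. This decides the NP-complete problem. ∎

RRUC sorts the units by their relaxed commitments and selects a prefix of that order [1, Algorithm 1]. No choice of prefix gives a factor independent of $s$.

**Theorem 4.** *For $\gamma=1$ and every even $s\ge4$, there is an instance with $M=0$ whose optimal relaxed commitment is unique and has $s$ distinct fractional coordinates. On this instance, every feasible prefix of the decreasing order costs at least $\mathrm{OPT}+(s/192-6)C_{\max}$.*

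*Proof.* Take $s$ discretionary units, all previously off, with $P_{\min,i}=K_i=0$, $P_{\max,i}=1$ and

$$f_i(p)=\frac is\,p+\frac{(s+1-i)^2}{2s^2}.$$

Then $C_{\max}\le\frac32(1+s)\le2s$. Put $D_0=0$, and choose demands $D_1,\dots,D_s$ with all increments $D_\delta-D_{\delta-1}$ in $(0,1)$ and $D_s=s/2$. Set $D=S_r$, $R_\downarrow=0$ and $R_\uparrow=D_s$.

Let $Y_i=y_1+\dots+y_i$ and $Y_0=0$. Feasibility means $Y_s\ge D_s$. Loading the units in order of marginal cost serves demand $D_\delta$ at variable cost $\frac1s\sum_{i=0}^s(D_\delta-Y_i)_+$. After summing the fixed costs by parts, the optimally dispatched cost of $y$ is a constant plus $\sum_{i=1}^s\varphi_i(Y_i)$, where

$$\varphi_i(Y)=\frac1s\Big[\big(s-i+\tfrac12\big)Y+\sum_{\delta=1}^s(D_\delta-Y)_+\Big].$$

With $D_{s+1}=\infty$, the slope of $\varphi_i$ on $(D_l,D_{l+1})$ is $(l-i+\frac12)/s$. Thus $D_i$ is its unique minimizer, and the unique optimal relaxed commitment is $y_i=D_i-D_{i-1}$.

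First take $D_\delta=\delta/2$. A feasible commitment $\{1,\dots,k\}$ has $k\ge s/2$, so $Y_i=i=D_{2i}$ for $i\le s/2$. Its cost exceeds $\mathrm{OPT}_C$ by at least

$$\sum_{i=1}^{s/2}\big(\varphi_i(D_{2i})-\varphi_i(D_i)\big)=\sum_{i=1}^{s/2}\frac{i^2}{4s}>\frac{s^2}{96}\ge\frac s{192}C_{\max}.$$

Now take $D_\delta=\delta/2+\zeta\delta(s-\delta)$ with $\zeta>0$ small. By continuity, the excess remains greater than $s^2/96$. The increments are now strictly decreasing, so the prefixes of the relaxed order are exactly the sets $\{1,\dots,k\}$. Since $M=0$, Theorem 2 gives $\mathrm{OPT}\le\mathrm{OPT}_C+6C_{\max}$, which completes the proof. ∎

## References

[1] S. Regev, E. J. R. Brody, C. Foltz, E. Tsybina, S. Peleš, Fast relax-and-round unit commitment with economic horizons, arXiv:2603.15934 (2026).

[2] E. J. R. Brody, C. Foltz, E. Tsybina, S. Peleš, S. Regev, Fast relax-and-round unit commitment with transmission constraints, arXiv:2609.13480 (2026).

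[3] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976).

[4] D. P. Bertsekas, G. S. Lauer, N. R. Sandell, T. A. Posbergh, Optimal short-term scheduling of large-scale power systems, IEEE Trans. Automat. Control 28 (1983).

[5] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016).

[6] Y. Bi, A. Tang, Duality gap estimation via a refined Shapley–Folkman lemma, SIAM J. Optim. 30 (2020).

[7] S. S. Dey, J. Xu, Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective, arXiv:2601.19003 (2026).

[8] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, M. Morari, A decomposition method for large scale MILPs, with performance guarantees and a power system application, Automatica 67 (2016).

[9] M. Buchem, L. Rohwedder, T. Vredeveld, A. Wiese, Additive approximation schemes for load balancing problems, arXiv:2007.09333 (2020).

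[10] H. Brinkop, H. Chen, L. Chen, K. Jansen, G. Zhang, Approximation algorithms for integer programming with resource augmentation, arXiv:2512.24302.

[11] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981).

[12] N. Karmarkar, R. M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, Proc. 23rd FOCS (1982).

[13] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996).

[14] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992).

[15] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[16] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980).

[17] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983).

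[18] R. Kannan, Minkowski's convex body theorem and integer programming, Math. Oper. Res. 12 (1987).

[19] A. Frangioni, C. Gentile, Perspective cuts for a class of convex 0–1 mixed integer programs, Math. Program. 106 (2006).

[20] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017).

[21] B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, J. Global Optim. 84 (2022).

[22] D. B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993).

[23] H. Kellerer, U. Pferschy, D. Pisinger, Knapsack Problems, Springer, 2004.

[24] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.
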